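\documentclass[12pt]{amsart}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{fullpage}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\def\Er{{\mathbb E}}
\def\Pr{{\mathbb P}}
\def\Rr{{\mathbb R}}
\def\Dc{{\mathcal{D}}}
\def\Fc{{\mathcal{F}}}
\def\Sc{{\mathcal{S}}}
\def\one{{\mathbf 1}}
\def\ep{\varepsilon}

\begin{document}
\title{Five-wise Independence and the Law of Large Numbers for Risk Measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Suppose that a law invariant coherent risk measure obeys the strong law of
large numbers for an iid sample of an integrable random variable with finite
risk. We show that it then does so for every five-wise independent sample with
the same law. Four-wise independence is not enough: on every Orlicz space whose
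Young function fails the $\Delta_2$ condition there is a stationary ergodic
counterexample. For pairwise independent samples the risk loading is
asymptotically overestimated by at most a factor two, and the counterexamples
come arbitrarily close to this factor.
\end{abstract}

\maketitle

\section{Introduction and Notation}

Random variables are defined on an atomless space $(\Omega,\Fc,\Pr)$ and
represent losses. We write $q_\eta$ for the \emph{nonincreasing} right
continuous function on $(0,1)$ that has the law of $\eta$ under Lebesgue
measure. A law invariant coherent risk measure is given on $L^\infty$ by
$\rho(\eta)=\sup_{h\in\Sc}\Er[h\eta]$, where the scenario set $\Sc\subset L^1$
is a closed, convex, rearrangement invariant set of probability densities.
Equivalently, see \cite{Kusuoka},
\begin{equation}\label{kus}
\rho(\eta)=\sup_{g\in\Dc}\int_0^1 q_\eta(t)\,g'(t)\,dt,
\end{equation}
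where $\Dc$ is a nonempty family of continuous, concave, nondecreasing
functions with $g(0)=0$ and $g(1)=1$. Formula \eqref{kus} extends $\rho$ to
$L^1$, with $\Er[\eta]\le\rho(\eta)\le\infty$. The difference
$\rho(\eta)-\Er[\eta]$ is the risk loading. If $\eta$ has law $\nu$ we also
write $\rho(\nu)$. Below, ``risk measure'' always means a functional of this
kind.

For Orlicz spaces we keep the conventions of \cite{Delbaen} and \cite{RaoRen}.
Thus $\Phi,\Psi$ are conjugate Young functions that are finite, vanish only at
$0$ and grow faster than linearly. The space $L^\Psi$ consists of the $\eta$
with $\Er[\Psi(k\eta)]<\infty$ for some $k>0$ and carries the Luxemburg norm
$\Vert\cdot\Vert_\Psi$. In its subspace $M^\Psi$ this expectation is finite for
all $k$. The two spaces coincide exactly when $\Psi$ satisfies the $\Delta_2$
condition $\limsup_{x\to\infty}\Psi(2x)/\Psi(x)<\infty$. If
$\Sc\subset L^\Phi$, then on $L^\Psi$ the expression \eqref{kus} is finite and
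equals $\sup_{h\in\Sc}\Er[h\eta]$.

Let $\xi\in L^1$ have law $\mu$ and let $\rho(\mu)<\infty$. By a
\emph{$k$-sample} we mean a sequence $\xi_1,\xi_2,\ldots$ of random variables
with law $\mu$, any $k$ of which are independent. Its sample distributions are
$\mu_N=\frac1N\sum_{n\le N}\delta_{\xi_n}$. We say that the \emph{strong law}
holds for the sample if $\rho(\mu_N)\to\rho(\mu)$ almost surely.

For iid samples and $\Sc\subset L^\Phi$, Delbaen \cite{Delbaen} proves the
strong law when $\xi\in M^\Psi$. He also proves it for all $\xi\in L^\Psi$ when
$\Sc$ satisfies Ando's weak compactness condition. Closely related theorems are
due to Shapiro \cite{Shapiro} on $L^p$, to Kr\"atschmer, Schied and Z\"ahle
\cite{KSZ} on $M^\Psi$, and to Gao and Xanthos \cite{GX} for order continuous
functionals on $L^\Psi$. The last two papers allow stationary ergodic samples.
The proofs in \cite{Delbaen,GX,KSZ} use the sample only through the ordinary
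law of large numbers for countably many test functions. For instance,
\cite[Proposition 1]{Delbaen} is the following deterministic statement.
\begin{itemize}
\item[(D)] If $\Sc\subset L^\Phi$, if $\nu_n\to\nu$ weakly and if
$\int\Psi(kx)\,d\nu_n\to\int\Psi(kx)\,d\nu<\infty$ for all $k>0$, then
$\rho(\nu_n)\to\rho(\nu)$.
\end{itemize}
(By uniform integrability it is enough to check integer $k$.) Etemadi
\cite{Etemadi} showed that the averages of pairwise independent, identically
distributed, integrable random variables converge almost surely to their mean.
So these three proofs apply to $2$-samples as well.

One may hope that such an argument, with better test functions, would give the
strong law whenever it is true for iid samples. We show that it cannot, and we
find the amount of independence that is needed. In Section 2 we prove that the
strong law holds either for all $5$-samples or for none. In Section 3 we
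construct, for every $\Psi$ that fails $\Delta_2$, an example with
$\Sc\subset L^\Phi$ and $\xi\in L^\Psi$ in which it holds for iid samples and
fails for a stationary ergodic $4$-sample. In Section 4 we show that the size
of this failure is essentially the largest possible, even among $2$-samples.
For comparison, no finite order of independence implies the central limit
theorem, see Bradley and Pruss \cite{BP}.

\section{A general Result}

\medskip
{\it Up to Theorem \ref{five} we suppose that $\xi\ge0$ and
$\rho(\mu)<\infty$.}
\medskip

Put $q=q_\xi$, $G(y)=\mu(y,\infty)$ and $G_N(y)=\mu_N(y,\infty)$. We extend
each $g\in\Dc$ by $g(t)=1$ for $t>1$. For measurable $H\colon\Rr_+\to\Rr_+$ let
$$
R(H)=\sup_{g\in\Dc}\int_0^\infty g(H(y))\,dy .
$$
Then $\rho(\mu)=R(G)$ and $\rho(\mu_N)=R(G_N)$. The functional $R$ is monotone
and subadditive, and $R(aH)\le aR(H)$ for $a\ge1$. We measure the influence of
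one large observation by
$$
r(x,u)=R\big((G\vee u)\one_{[0,x)}\big),\qquad
T_c(x)=\inf\{N\ge1\mid r(x,1/N)\le c\},
$$
where $N$ runs through the integers and $\inf\emptyset=\infty$. For $0<u\le1$,
$r(x,u)$ is the risk of the function that equals $x$ on $(0,u)$ and $q\wedge x$
on $[u,1)$. It is nondecreasing in both variables. Hence $T_c(x)$ is
nondecreasing in $x$ and nonincreasing in $c$.

The first lemma is a moment version of the classical bounds for the ratio of
the sample distribution function to the true one, see \cite{Wellner}.

\begin{lemma}\label{ratio}
For $0<\ep<1$ there is $K=K(\ep)$ with the following property. Let
$p\in\{1,2\}$, let $\eta_1,\ldots,\eta_n$ be $2p$-wise independent with law
$\mu$, and put $C(y)=\#\{i\mid\eta_i>y\}$. Then for all $d>0$
$$
\Pr\big[\,|C(y)-nG(y)|>\ep\max(nG(y),d)\text{ for some }y\,\big]\le Kd^{-p}.
$$
\end{lemma}
{\bf Proof. } Randomising independently at the atoms of $\mu$, we may write
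$\eta_i=q(U_i)$ with $2p$-wise independent uniform variables $U_i$. Then
$C(y)=Z(nG(y))$, where $Z(s)=\#\{i\mid nU_i<s\}$ for $0\le s\le n$. Let
$e=\ep/3$ and $s_l=ed(1+e)^l$ for $l\ge0$. Taking $K\ge e^{-2}$, we may suppose
that $s_0\ge1$. The moments of $Z(s)$ up to order $2p$ are binomial moments, so
$\Er[(Z(s)-s)^{2p}]\le4s^p$ for $s\ge1$. Outside an event of probability at
most $\sum_l4e^{-2p}s_l^{-p}\le Kd^{-p}$ we therefore have $|Z(s)-s|\le es$ at
all points $s=s_l\wedge n$. By monotonicity this gives $|Z(s)-s|\le3es$ for
$s\ge s_0$, and $|Z(s)-s|\le2s_0\le\ep d$ for $s<s_0$.\qed

\medskip
For $\theta>1$ we put $N_l=\lceil\theta^l\rceil$, $l\ge0$. There is a constant
$K_\theta$ such that for all $z>0$
\begin{equation}\label{geo}
\sum_{l:\,N_l\le z}N_l\le K_\theta z,\qquad
\sum_{l:\,N_l>z}\frac1{N_l}\le\frac{K_\theta}z .
\end{equation}

\begin{lemma}\label{basic}
Every $2$-sample satisfies $\liminf\rho(\mu_N)\ge\rho(\mu)$ almost surely. If
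$\sum_l\Pr[\rho(\mu_{N_l})>c]<\infty$ for each $\theta>1$, then
$\limsup\rho(\mu_N)\le c$ almost surely.
\end{lemma}
{\bf Proof. } By the theorems of Etemadi and Fubini, almost surely $G_N\to G$
almost everywhere. Fatou's lemma, applied for each $g$, gives the first
statement. Since $NG_N$ increases with $N$, we have
$\rho(\mu_N)\le\frac{N_{l+1}}{N_l}\rho(\mu_{N_{l+1}})$ for
$N_l\le N\le N_{l+1}$. The Borel--Cantelli lemma gives
$\limsup\rho(\mu_N)\le\theta c$, and we let $\theta$ decrease to $1$.\qed

\medskip
Conditionally on one term of a $k$-sample, the other terms form a
$(k-1)$-sample. We use this in both of the following propositions. For
$i\le N$ we write
$$
C_{N,i}(y)=\#\{n\le N\mid n\ne i,\ \xi_n>y\}.
$$

\begin{prop}\label{upper}
If $\Er[T_c(\xi)]<\infty$, then every $5$-sample satisfies
$\limsup\rho(\mu_N)\le c$ almost surely.
\end{prop}
{\bf Proof. } Write $T=T_c$ and fix $0<\ep<1$. Let $E_{N,i}$ be the event that
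$$
1+C_{N,i}(y)>(1+2\ep)\max\big(NG(y),\,N/T(\xi_i)\big)\quad\text{for some }y.
$$
We condition on $\xi_i$ and use Lemma \ref{ratio} with $p=2$ and
$d=N/T(\xi_i)$. If $d\ge1/\ep$, then $E_{N,i}$ is contained in the exceptional
event of that lemma. If $d<1/\ep$, then $Kd^{-2}\ge1$. In both cases
$$
\Pr[E_{N,i}\mid\xi_i]\le\min\big(1,\,KT(\xi_i)^2/N^2\big).
$$
Suppose that none of $E_{N,1},\ldots,E_{N,N}$ occurs, and let $\xi_i$ be the
largest of $\xi_1,\ldots,\xi_N$. Since $G_N$ vanishes on $[\xi_i,\infty)$, we
get
$$
\rho(\mu_N)\le(1+2\ep)\,r\big(\xi_i,1/T(\xi_i)\big)\le(1+2\ep)c .
$$
By \eqref{geo} with $z=T(\xi)$,
\begin{equation}\label{series}
\sum_l\Pr[\rho(\mu_{N_l})>(1+2\ep)c]
\le\Er\Big[\sum_l\min\Big(N_l,\frac{KT(\xi)^2}{N_l}\Big)\Big]
\le(1+K)K_\theta\,\Er[T(\xi)].
\end{equation}
Now apply Lemma \ref{basic} and let $\ep\to0$.\qed

\begin{prop}\label{lower}
If $\Er[T_c(\xi)]=\infty$, then every $3$-sample satisfies
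$\limsup\rho(\mu_N)\ge c$ almost surely.
\end{prop}
{\bf Proof. } Fix $0<\ep<1$, an integer $d\ge2$ and an integer
$J>\rho(\mu)/\ep$. Put
$$
W_N=\{y\ge0\mid1<NG(y)<d\},\qquad
r_N(x)=R\big((G\vee\tfrac1N)\one_{[0,x)\setminus W_N}\big),
$$
and $E_N=\{r_N(\xi_N)>c-\ep\}$. We first show that $\sum_N\Pr[E_N]=\infty$.

Let $1\le M<T_c(x)$ be an integer and choose $g\in\Dc$ with
$\int_0^xg(G\vee\frac1M)>c$. For $N\le M$ we have
$r_N(x)>c-\int_{W_N}g(G)$. For each $n\le Md^{-J}$ the sets
$W_{nd},W_{nd^2},\ldots,W_{nd^J}$ are disjoint, so the integral of $g(G)$ over
one of them is at most $\rho(\mu)/J<\ep$. A given index $nd^i$ arises from at
most $J$ values of $n$. Hence
$$
\#\{N\mid r_N(x)>c-\ep\}\ge\lfloor Md^{-J}\rfloor/J .
$$
This holds for all $M<T_c(x)$. Integration with respect to $\mu$ gives
$\sum_N\Pr[E_N]=\infty$.

Let $F_N$ be the exceptional event of Lemma \ref{ratio} for
$\xi_1,\ldots,\xi_{N-1}$. Conditioning on $\xi_N$ and taking $p=1$, we find
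$\Pr[E_N\cap F_N]\le\frac Kd\Pr[E_N]$. For $y<\xi_N$ we have
$NG_N(y)=1+C_{N,N}(y)\ge1$. If moreover $NG(y)\ge d$ and $F_N$ does not occur,
then $NG_N(y)\ge(1-\ep)NG(y)$. So on $E_N\setminus F_N$
$$
\rho(\mu_N)\ge(1-\ep)\,r_N(\xi_N)\ge(1-\ep)(c-\ep).
$$
Let $X_n=\sum_{N\le n}\one_{E_N}$, $Y_n=\sum_{N\le n}\one_{E_N\cap F_N}$ and
$m_n=\Er[X_n]$, so that $m_n\to\infty$. The $E_N$ are pairwise independent,
hence $\Pr[X_n<2m_n/3]\le9/m_n$. Markov's inequality gives
$\Pr[Y_n>m_n/3]\le3K/d$. Consequently infinitely many of the events
$E_N\setminus F_N$ occur with probability at least $1-3K/d$. We let
$d\to\infty$ and then $\ep\to0$.\qed

\begin{theo}\label{five}
Let $\rho$ be a risk measure and let $\xi\in L^1$ have law $\mu$, with
$\rho(\mu)<\infty$. There is a constant $\rho^*(\mu)\in[\rho(\mu),\infty]$ such
that every $5$-sample satisfies, almost surely,
$$
\rho(\mu)\le\liminf\rho(\mu_N)\le\limsup\rho(\mu_N)=\rho^*(\mu).
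$$
In particular the strong law holds for a given $5$-sample if and only if it
holds for an iid sample. For $\xi\ge0$ we have
$\rho^*(\mu)=\inf\{c>\rho(\mu)\mid\Er[T_c(\xi)]<\infty\}$.
\end{theo}
{\bf Proof. } For $\xi\ge0$ we combine Lemma \ref{basic} with the two
propositions. For the general case note that $g'\le2$ on $(1/2,1)$. Hence
\eqref{kus} gives
\begin{equation}\label{trunc}
\rho(\eta)\le\rho\big((\eta+b)^+\big)-b\le\rho(\eta)+2\,\Er[(\eta+b)^-]
\qquad\text{if }\Pr[\eta<-b]<1/2 .
\end{equation}
For large $b$ this applies to $\mu$ and, by Etemadi's theorem, almost surely to
$\mu_N$ for all large $N$. The error terms for $\mu_N$ converge to
$2\,\Er[(\xi+b)^-]$, which tends to $0$ as $b\to\infty$. The theorem follows,
with $\rho^*(\xi)=\lim_{b\to\infty}\big(\rho^*((\xi+b)^+)-b\big)$.\qed

\begin{rem}
The number five arises in Proposition \ref{upper}. One order of independence is
used to condition on the largest observation. The other four give the bound
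$d^{-2}$. With the bound $d^{-1}$, the terms of the middle series in
\eqref{series} would no longer decrease for $N_l>T(\xi)$. The next section
shows that a third moment does not improve on $d^{-1}$, and it makes use of
these equal contributions from many sample sizes.
\end{rem}

\section{Main Result}

In this section $\lambda\ge2$ is a fixed integer. We begin with a finite block
of Bernoulli variables. For exchangeable blocks, $k$-wise independence is a
condition on the first $k$ moments of the number of ones. This reduction is
standard, see for instance \cite{BGP}.

\begin{lemma}\label{block}
There are $i_0$ and $\kappa=\kappa(\lambda)>0$ such that the following holds.
Let $s=4^i$ with $i\ge i_0$, let $n\ge4\lambda$ be an integer, and let $P$ be
the law of $sn$ independent Bernoulli variables with mean $1/n$. Then there are
probabilities $Q,Q'$ on $\{0,1\}^{sn}$ such that
\begin{enumerate}
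\item[(a)] on any three coordinates, $Q$ and $Q'$ have the same marginal as $P$;
\item[(b)] on any four coordinates, the marginal of $(Q-P)+s(Q'-P)$ is zero;
\item[(c)] under $Q$ there are exactly $4\lambda s$ ones with probability at
least $\kappa/s$.
\end{enumerate}
\end{lemma}
{\bf Proof. } Let $h=\sqrt s$ and let $\nu$ be the binomial law of the number
of ones under $P$. By Chebyshev's inequality, $\nu(b)\ge1/(7h)$ for some $b$
with $|b-s|\le2h$. For $|b-s|\le3h$ we have, uniformly in $n$,
$$
\frac{\nu(b+1)}{\nu(b)}=\frac{sn-b}{(b+1)(n-1)}=1+O(1/h).
$$
So there are absolute constants $i_0\ge2$ and $c_0>0$ such that
$\nu(b)\ge c_0/h$ whenever $i\ge i_0$ and $|b-s|\le3h$.

For $z_0<\cdots<z_4$ we regard the divided difference as a signed measure,
$$
[z_0,\ldots,z_4]=\sum_{k=0}^4\frac{\delta_{z_k}}{\prod_{l\ne k}(z_k-z_l)} .
$$
Its atoms have the signs $+,-,+,-,+$. The integral of a polynomial of degree at
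most four is the coefficient of $z^4$. Put
$$
\sigma=\sum_{m=s}^{s+h-1}[0,m-h,m,m+h,4\lambda s],\qquad
\sigma'=\sum_{m=s}^{s+h-1}[m-2h,m-h,m,m+h,m+2h].
$$
Both measures annihilate polynomials of degree at most three, and
$\sigma-\sigma'$ annihilates those of degree four too. The points $m+kh$, with
$s\le m<s+h$ and $|k|\le2$, are distinct and lie within $3h$ of $s$. The
negative atoms of $\sigma$ are at the points $m\pm h$ and have size at most
$(\frac s2\cdot2h^2\cdot s)^{-1}=s^{-3}$. All atoms of $\sigma'$ have size at
most $h^{-4}=s^{-2}$. Therefore
$$
\nu_1=\nu+\frac{c_0s^3}h\,\sigma,\qquad \nu_2=\nu-\frac{c_0s^2}h\,\sigma'
$$
are probabilities on $\{0,\ldots,sn\}$. Each of the $h$ terms of $\sigma$ has
mass at least $(4\lambda s)^{-4}$ at $4\lambda s$, so
$\nu_1(4\lambda s)\ge c_0(4\lambda)^{-4}/s$.

To define $Q$ and $Q'$, draw the number of ones from $\nu_1$ and $\nu_2$
respectively, and place the ones uniformly at random. The same procedure with
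$\nu$ gives $P$. Given that there are $b$ ones, the expectation of a function
of $k$ coordinates is a polynomial in $b$ of degree at most $k$. This proves
(a) and (b).\qed

\medskip
We now place blocks with law $Q$, of many different lengths, behind a rare
mark. When the mark is absent we occasionally insert a block with law $Q'$,
which restores four-wise independence. Stationarity is obtained by the usual
random shift of independent copies.

\begin{prop}\label{marks}
There are $\gamma_0,\kappa_1>0$, depending only on $\lambda$, with the
following property. For $0<\gamma\le\gamma_0$ and every integer $n\ge4\lambda$
there is a stationary, four-wise independent sequence of pairs
$(A_t,B_t)_{t\ge1}$, where $A_t,B_t$ are independent Bernoulli variables with
means $\gamma/n$ and $1/n$, such that the event
\begin{equation}\label{bad}
\sum_{t\le N}A_t\ge1\quad\text{and}\quad\sum_{t\le N}B_t\ge\frac{\lambda N}n
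\qquad\text{for some }N\in[n,\,n/\sqrt\gamma\,]
\end{equation}
has probability at least $\kappa_1\gamma\log(1/\gamma)$.
\end{prop}
{\bf Proof. } Let $s_i=4^i$ and let $L$ be the largest integer with
$64\gamma s_L^2\le1$. Then $L=\log_{16}(1/\gamma)+O(1)$, and we take $\gamma_0$
so small that $L\ge2i_0$. Let $Q_i,Q_i'$ be given by Lemma \ref{block} for
$s=s_i$. Put $a=\gamma/n$ and $\ell=s_Ln$, and choose a prime $M$ with
$8\ell\le M\le16\ell$. For $1\le m\le M-2\ell$ and $i_0\le i\le L$ let
$$
I_{m,i}=\{m+s_in+1,\ldots,m+2s_in\}\subset\{1,\ldots,M\}.
$$
For fixed $m$ these sets are disjoint and do not contain $m$.

We first construct vectors $A,B\in\{0,1\}^M$. The coordinates of $A$ are
independent with mean $a$. Each unit vector $\mathbf e_m$ is then taken with
probability $\pi=a(1-a)^{M-1}$, and $\pi\ge a/2$ because $Ma\le1/4$. Given $A$,
the coordinates of $B$ are independent with mean $1/n$, with two exceptions.
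\begin{enumerate}
\item[(i)] If $A=\mathbf e_m$ with $m\le M-2\ell$, then $B$ has law $Q_i$ on
$I_{m,i}$ for every $i$.
\item[(ii)] If $A=0$, we select at most one pair $(m,i)$, each pair with
probability $s_ia/(1-a)$. On the selected set $I_{m,i}$ the vector $B$ has law
$Q_i'$.
\end{enumerate}
In both cases the modified blocks and the remaining coordinates are drawn
independently. The selection in (ii) is possible, since the probabilities add
up to at most $M\cdot2s_L\cdot2a\le64\gamma s_L^2\le1$. The unconditional
probability of selecting $(m,i)$ is $s_i\pi$.

Let $F$ be a set of four indices and let $f(A,B)$ depend only on the
coordinates in $F$. We compare $\Er[f]$ with its value when (i) and (ii) are
left out. By Lemma \ref{block}(a), a modification has no effect unless $F$ lies
inside one modified block $I_{m,i}$. In that case $m\notin F$, so
$f(\mathbf e_m,\cdot)=f(0,\cdot)$. With $P_i$ the product law on the block, the
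total change is
$$
\pi\sum_{(m,i):\,F\subset I_{m,i}}\int f(0,\cdot)\,
d\big((Q_i-P_i)+s_i(Q_i'-P_i)\big),
$$
and this is zero by Lemma \ref{block}(b). So the $M$ pairs are four-wise
independent and have the required law.

We concatenate independent copies of $(A,B)$ and delete the first $D$ terms,
where the phase $D$ is independent and uniform on $\{0,\ldots,M-1\}$. The
resulting sequence is stationary. Given $D$, any four of its terms have the
required product law. The same is then true unconditionally.

It remains to estimate the probability of \eqref{bad}. Condition on a value
$D\le M/2$. Take $i_0\le i\le L$ and $s_in<t\le2s_in$, and put $m=t+D$. Then
$m\le M-2\ell$. With probability at least $\pi\kappa/s_i$, the first copy has
$A=\mathbf e_m$ and has $4\lambda s_i$ ones of $B$ in $I_{m,i}$. In that case
\eqref{bad} holds with $N=4s_in$. Different pairs $(i,t)$ give different values
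of $m$, hence disjoint events. Since $\Pr[D\le M/2]\ge1/2$, the probability of
\eqref{bad} is at least
$$
\frac12\sum_{i=i_0}^Ls_in\cdot\frac a2\cdot\frac\kappa{s_i}
=\frac\kappa4\,\gamma\,(L-i_0+1)\ge\kappa_1\gamma\log(1/\gamma)
$$
for a suitable $\kappa_1>0$.\qed

\medskip
The risk measure of the next theorem tolerates either of the two deviations in
\eqref{bad}, but not both at once.

\begin{theo}\label{four}
Suppose that $\Psi$ does not satisfy the $\Delta_2$ condition and let
$0<\ep<1$. There are a risk measure $\rho$ with $\Sc\subset L^\Phi$ and a
nonnegative $\xi\in L^\Psi$ with $1\le\rho(\xi)\le1+\ep$ such that
\begin{enumerate}
\item[(a)] the strong law holds for every $5$-sample of $\xi$, in particular
for iid samples;
\item[(b)] some stationary ergodic $4$-sample of $\xi$ satisfies
$\limsup\rho(\mu_N)\ge2$ almost surely.
\end{enumerate}
\end{theo}
{\bf Proof. } {\it The parameters.} Take $\lambda\ge7/\ep$. Let
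$\gamma_j=1/(j\log^2j)$ for $j\ge j_0$, where $j_0$ is so large that
$\gamma_j\le\min(\gamma_0,\lambda^{-4})$. Then
\begin{equation}\label{gam}
\sum_j\gamma_j<\infty,\qquad\sum_j\gamma_j\log(1/\gamma_j)=\infty .
\end{equation}
We choose numbers $y_j$ inductively and put
$$
n_j=\Big\lceil\frac{\Psi(y_j)}{\gamma_j}\Big\rceil,\qquad
u_j=\frac{\sqrt{\gamma_j}}{n_j},\qquad v_j=\frac\lambda{n_j},\qquad
w_j=\frac{y_j}{n_j\gamma_j}\le\frac{y_j}{\Psi(y_j)} .
$$
Let $M_j>n_j$ be the prime used in Proposition \ref{marks} for $\gamma_j,n_j$.
We start with $y_{j_0-1}=u_{j_0-1}=M_{j_0-1}=1$. As $y\to\infty$, the ratio
$\Psi(2y)/\Psi(y)$ is unbounded and $y/\Psi(y)\to0$. So we can take $y_j$ such
that
$$
\frac1{u_j}\le\Psi(2y_j),\qquad y_j\ge\lambda^3y_{j-1},\qquad
w_j\le2^{-j}\lambda^{-2}u_{j-1},\qquad n_j\ge\max(4\lambda,M_{j-1}).
$$
The $u_j$ decrease and the $M_j$ are distinct. Moreover
\begin{equation}\label{small}
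\sum_{l>j}w_l\le\lambda^{-2}u_j\qquad\text{for }j\ge j_0-1 .
\end{equation}

\smallskip
{\it The sample.} For each $j$ let $(A^j_t,B^j_t)_{t\ge1}$ be the sequence
constructed in Proposition \ref{marks} for $\gamma_j,n_j$. We take these
sequences independent of each other and put
$$
\zeta^j_t=\max(\lambda y_jA^j_t,\,y_jB^j_t),\qquad\xi_t=\sup_j\zeta^j_t .
$$
We omit the index $t$ when $t=1$. We have $\Er[\zeta^j]\le2y_j/n_j\le w_j$.
Hence almost surely only finitely many $\zeta^j$ are nonzero, and
$\Er[\xi]\le\lambda^{-2}$. The variable $\xi$ is unbounded. It lies in
$L^\Psi$, because
$\Er[\Psi(\xi/\lambda)]\le\sum_j2\Psi(y_j)/n_j\le2\sum_j\gamma_j$.

The sequence $(\xi_t)$ is a stationary $4$-sample. To see that it is ergodic,
take a function of finitely many of the variables $A^j_t,B^j_t$. Given the
phases involved, its shifts form a bounded, finitely dependent sequence. A
shift adds $1$ to each phase. Since the $M_j$ are distinct primes, the vector
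of phases then runs periodically through all its values. So the averages of the
shifts converge in $L^2$ to the unconditional mean. Such functions are dense,
which proves ergodicity.

\smallskip
{\it The risk measure.} Let $\tau_u(\eta)=\frac1u\int_0^uq_\eta$ be the tail
expectation. It is a risk measure, and $\tau_u(\eta)\le\Er[\eta]/u$ for
$\eta\ge0$. The function $u\mapsto\tau_u(\xi)$ is continuous, is less than $1$
at $u=1$ and tends to $\infty$ at $0$. We choose $z$ with
$\tau_z(\xi)=1+7/\lambda$ and define
$$
\alpha_j=\frac{\tau_{u_j}}{\lambda y_j},\qquad
\beta_j=\frac{\tau_{v_j}}{y_j},\qquad
\rho_j=\alpha_j+\beta_j+\Big(1-\frac1{\lambda y_j}-\frac1{y_j}\Big)\tau_1,
\qquad\rho=\tau_z\vee\sup_j\rho_j .
$$
Each $\rho_j$ is a convex combination of tail expectations, so $\rho$ has the
form \eqref{kus}. Jensen's inequality gives
$\tau_u(|\eta|)\le\Psi^{-1}(1/u)\Vert\eta\Vert_\Psi$. Since
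$1/v_j\le1/u_j\le\Psi(2y_j)$, it follows that $\rho(|\eta|)$ is bounded by a
constant times $\Vert\eta\Vert_\Psi$. By duality, $\Sc\subset L^\Phi$.

For each $j$ we have
$$
\xi\le y_j+\lambda y_jA^j+\sum_{l>j}\zeta^l,\qquad
\xi\le\lambda y_{j-1}+\zeta^j+\sum_{l>j}\zeta^l .
$$
With \eqref{small}, these two inequalities give
\begin{equation}\label{base}
\alpha_j(\xi)\le\frac1\lambda+\sqrt{\gamma_j}+\frac1{\lambda^2}\le\frac2\lambda,
\qquad
\beta_j(\xi)\le\frac1{\lambda^2}+\frac2\lambda+\frac1{\lambda^2}\le\frac3\lambda .
\end{equation}
Thus $\rho_j(\xi)\le6/\lambda$ and $\rho(\xi)=1+7/\lambda$.

\smallskip
{\it Proof of} (a). The nonzero values of $\xi$ are $y_l$ and $\lambda y_l$,
with probabilities at most $1/n_l$ and $\gamma_l/n_l$. We estimate $r(x,u)$ for
$$
(x,u)=\Big(y_l,\frac1{n_l\gamma_l}\Big)\qquad\text{and}\qquad
(x,u)=\Big(\lambda y_l,\frac1{\lambda n_l}\Big).
$$
In both cases $xu\le w_l$ and $u<1$. Recall that $r(x,u)=\rho(\eta)$ for a
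function $\eta$ with $0\le\eta\le x$ and $\eta\le q_\xi+x\one_{(0,u)}$. Hence
$\tau_v(\eta)\le\min(x,\tau_v(\xi)+xu/v)$ for all $v$. By \eqref{small} and
\eqref{base},
$$
\alpha_j(\eta)+\beta_j(\eta)\le
\begin{cases}
5/\lambda+2w_l/u_j\le6/\lambda&\text{if }j<l,\\
1/\lambda+1&\text{if }j=l\text{ and }x=y_l,\\
1+3/\lambda+1/\lambda&\text{if }j=l\text{ and }x=\lambda y_l,\\
2x/y_j\le2/\lambda^2&\text{if }j>l.
\end{cases}
$$
Also $\tau_1(\eta)\le\lambda^{-2}+w_l\le1/\lambda$. So
$\rho_j(\eta)\le1+7/\lambda$ for all $j$, and therefore
$r(x,u)\le\rho(\xi)+w_l/z$.

Let $c>\rho(\xi)$. For all large $l$ we obtain
$T_c(y_l)\le\lceil n_l\gamma_l\rceil\le2n_l\gamma_l$ and
$T_c(\lambda y_l)\le\lambda n_l$. These two values contribute at most
$(2+\lambda)\gamma_l$ to $\Er[T_c(\xi)]$. Being nondecreasing, $T_c$ is also
finite at the finitely many remaining values of $\xi$. By \eqref{gam},
$\Er[T_c(\xi)]<\infty$. Hence $\rho^*(\mu)=\rho(\mu)$, and Theorem \ref{five}
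gives (a).

\smallskip
{\it Proof of} (b). The events \eqref{bad} belonging to different $j$ are
independent. By Proposition \ref{marks} and \eqref{gam} their probabilities
have infinite sum, so almost surely infinitely many of them occur. If the
$j$-th one occurs, there is $N\ge n_j$ with
$$
\mu_N[\lambda y_j,\infty)\ge1/N\ge u_j,\qquad\mu_N[y_j,\infty)\ge v_j .
$$
Then $\alpha_j(\mu_N)\ge1$ and $\beta_j(\mu_N)\ge1$, so $\rho(\mu_N)\ge2$.\qed

\begin{cor}
Let $k(\Psi)$ be the least $k\ge2$ with the following property: for all risk
measures with $\Sc\subset L^\Phi$ and all $\xi\in L^\Psi$, the strong law for
iid samples implies the strong law for all $k$-samples. Then $k(\Psi)=2$ if
$\Psi$ satisfies the $\Delta_2$ condition, and $k(\Psi)=5$ otherwise.
\end{cor}
{\bf Proof. } Under $\Delta_2$ we have $L^\Psi=M^\Psi$. Then (D) and Etemadi's
theorem give the strong law for all $2$-samples. Otherwise we apply Theorems
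\ref{five} and \ref{four}.\qed

\begin{rem}
The sample in Theorem \ref{four}(b) satisfies $\int f\,d\mu_N\to\int f\,d\mu$
almost surely for each $f\in L^1(\mu)$. So for this $\rho$ and $\mu$ the strong
law for iid samples is true, but it does not follow from weak convergence
together with the convergence of any countable family of such integrals.
\end{rem}

\section{The case of Pairwise Independence}

In Theorem \ref{four} the sample overestimates the risk by a factor close to
two. We finish by showing that no larger factor is possible, even when only
pairs of observations are independent.

\begin{theo}\label{two}
Let $\rho$ be a risk measure and let $\xi\in L^1$ have law $\mu$, with
$\rho(\mu)<\infty$. Every $2$-sample satisfies, almost surely,
$$
\rho(\mu)\le\liminf\rho(\mu_N)\le\limsup\rho(\mu_N)\le2\rho^*(\mu)-\Er[\xi].
$$
In particular, if the strong law holds for iid samples, then
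$$
\limsup\rho(\mu_N)-\Er[\xi]\le2\,\big(\rho(\mu)-\Er[\xi]\big).
$$
The factor $2$ cannot be lowered, even for stationary ergodic $4$-samples.
\end{theo}
{\bf Proof. } The last statement follows from Theorem \ref{four}. For the rest
we may suppose that $\xi\ge0$, by \eqref{trunc} and the argument that follows
it. The lower bound is then in Lemma \ref{basic}.

Suppose first that $\xi$ is bounded, with essential supremum $b>0$, and let
$0<b'<b$. Etemadi's theorem implies that almost surely $G_N\to G$ uniformly.
Hence $G_N/G\to1$ uniformly on $[0,b']$, which gives
$\limsup\rho(\mu_N)\le\rho(\mu)+b-b'$. So the strong law holds in this case.

Now let $\xi$ be unbounded, let $\rho^*(\mu)<c<\infty$ and let $0<\ep<1$. Put
$\varphi(u)=\sup_{g\in\Dc}g(u)$. From $x\varphi(G(x))\le\rho(\mu)$ we see that
$\varphi(u)\to0$ as $u\to0$. For $u\le t\le1$, concavity gives
$g(t)\ge g(u)+(1-\varphi(u))(t-u)$. Therefore
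$$
r(x,u)\ge x\varphi(u)+(1-\varphi(u))\int_0^x(G(y)-u)^+\,dy .
$$
Choose $x_0$ and $T_0$ such that $x_0\varphi(1/T_0)\le\ep$, and such that the
last term is at least $\Er[\xi]-\ep$ for $x\ge x_0$ and $u\le1/T_0$. The
function $T=T_c\vee T_0$ is nondecreasing and $\Er[T(\xi)]<\infty$, so it is
finite everywhere. Since $c\ge\Er[\xi]$, we have for all $x\ge0$
\begin{equation}\label{both}
r\big(x,1/T(x)\big)\le c,\qquad x\,\varphi\big(1/T(x)\big)\le c-\Er[\xi]+\ep .
\end{equation}
For $N\ge2$ put $a_N=q(1/N)$, so that $G\le1/N$ on $[a_N,\infty)$. We estimate
separately the two terms in
\begin{equation}\label{split}
\rho(\mu_N)\le R\big(G_N\one_{[0,a_N)}\big)+R\big(G_N\one_{[a_N,\infty)}\big).
\end{equation}

For the first term we use Lemma \ref{ratio} with $p=1$ and $d=N/T(a_N)$.
Outside an event of probability at most $KT(a_N)/N$ we have
$G_N\le(1+\ep)\big(G\vee\frac1{T(a_N)}\big)$. By \eqref{both} the term is then
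at most $(1+\ep)c$. The function $T\circ q$ is nonincreasing and integrable on
$(0,1)$. Hence the exceptional probabilities are summable along $(N_l)$.

For the second term put
$$
V_{N,i}=\frac1{N\xi_i}\int_{a_N}^{\xi_i}C_{N,i}(y)\,dy\quad\text{if }\xi_i>a_N,
$$
and $V_{N,i}=0$ otherwise. Let $\xi_i$ be the largest of $\xi_1,\ldots,\xi_N$.
If $\xi_i\le a_N$ the term vanishes. If not, Jensen's inequality on $[0,\xi_i)$
gives
$$
R\big(G_N\one_{[a_N,\infty)}\big)
\le\xi_i\,\varphi\Big(\frac1{\xi_i}\int_{a_N}^{\xi_i}G_N(y)\,dy\Big)
\le\xi_i\,\varphi\Big(\frac1N+V_{N,i}\Big).
$$
By \eqref{both} the second term is therefore at most $c-\Er[\xi]+\ep$, unless
for some $i\le N$ we have $2T(\xi_i)>N$ or $2T(\xi_i)V_{N,i}>1$. Pairwise
independence gives $\Er[C_{N,i}(y)\mid\xi_i]\le NG(y)$ for every fixed $i$. By
Markov's inequality the exceptional event has probability at most
$$
\Er\big[N\one_{\{N<2T(\xi)\}}\big]
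+\Er\Big[\one_{\{\xi>0\}}\frac{2T(\xi)}\xi\int_0^\xi
NG(y)\one_{\{NG(y)\le1\}}\,dy\Big].
$$
We sum along $(N_l)$ and use \eqref{geo}, with $z=2T(\xi)$ in the first
expectation and $z=1/G(y)$ in the second. The sum is at most
$4K_\theta\Er[T(\xi)]$.

Lemma \ref{basic} and \eqref{split} now give
$\limsup\rho(\mu_N)\le(2+\ep)c-\Er[\xi]+\ep$ almost surely. It remains to let
$\ep\to0$ and $c\to\rho^*(\mu)$.\qed

\begin{rem}
The strong law for iid samples is itself not automatic on $L^\Psi$ when $\Psi$
fails $\Delta_2$. In the proof of Theorem \ref{four}, replace $\rho$ by
$\tilde\rho=\sup_j\rho_j$. Then $\tilde\rho(\mu)\le6/\lambda<1$, while (b)
remains true. Theorem \ref{two} gives $\tilde\rho^*(\mu)\ge1$. So for no such
$\Psi$ can Ando's condition simply be removed from \cite[Theorem 3]{Delbaen}.
\end{rem}

\end{document}
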